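# Uniform Neighborhoods and a Piecewise Affine Retraction for Polyhedral Multifunctions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Robinson proved that a polyhedral multifunction from $\mathbb R^n$ to $\mathbb R^m$ is locally upper Lipschitzian everywhere, with one modulus but on neighborhoods that may be arbitrarily small. We strengthen this theorem in two ways, with no added hypothesis.

First, every ball whose radius $r$ is below a fixed threshold lies in a ball of radius at most $\kappa r$, with $\kappa$ fixed, on which the estimate holds relative to the center with the same modulus. All such balls about a given point require at most $n+1$ centers, and this number is best possible. No threshold is needed if the graph is a cone. Second, a single piecewise affine map retracts the graph over each of the larger balls onto the fiber over its center.

As an application, an averaged piecewise affine iteration that has a fixed point travels at most a constant times its initial distance from the fixed point set. The constant does not depend on the starting point or on the data vector.

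**SIGNIFICANCE AND EXPLANATION**

Solution sets of linear complementarity problems, and of linear and convex quadratic programs, cannot expand quickly under small changes in the data vector. How small the changes must be depends on that vector, so the known estimate says little near a degenerate problem. We give a form of the estimate whose constants do not depend on the data vector. It yields convergence bounds for standard algorithms that are uniform in the costs and right-hand sides.

---

**1. Introduction.** This paper concerns the size of the neighborhoods in Robinson's theorem on polyhedral multifunctions, and the choice of the nearby points that the theorem provides. In this section we recall the theorem and later work on it. Section 2 proves the stronger version and shows that its count of centers is sharp. Section 3 applies it to fixed-point iterations.

We write $\|\cdot\|$ for the Euclidean norm, $B$ for the closed unit ball, and $d[y,S]$ for the distance from $y$ to $S$. For a multifunction $F$ from $\mathbb R^n$ to $\mathbb R^m$, the graph is denoted by $\Gamma_F$, and $F(U)$ is the union of the sets $F(x)$ for $x\in U$.

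We call $F$ *polyhedral* when $\Gamma_F$ is a finite union of polyhedral convex sets, its *components*. Inverses, sums and compositions preserve this property. A polyhedral multifunction with exactly one value at every point of $\mathbb R^n$ is called *piecewise affine*. Each of its components is the graph of an affine map on a polyhedral convex set, and subdividing segments shows that it is Lipschitzian on $\mathbb R^n$.

Robinson [12, Proposition 1], building on Walkup and Wets [18], proved that for each polyhedral $F$ there is a number $\lambda$ such that every $p\in\mathbb R^n$ has a neighborhood on which

$$F(x)\subset F(p)+\lambda\|x-p\|B. \tag{1}$$

We call any such $\lambda$ a *Robinson modulus* of $F$. The principal example is $F=T^{-1}$, the solution map of the linear generalized equation

$$a\in T(z):=Az+\partial\psi_C(z). \tag{2}$$

Here $A$ is a square matrix and $\partial\psi_C$ is the normal cone map of a nonempty polyhedral convex set $C$. If $C$ is a cone, as in linear complementarity, then so is $\Gamma_F$.

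The modulus in (1) is uniform, but the neighborhood is not. Consider the complementarity problem with zero matrix, whose solution map is

$$F(x)=\{y\ge 0 \mid x\ge0,\ \langle x,y\rangle=0\}. \tag{3}$$

At a point $p>0$ we have $F(p)=\{0\}$, while $F$ is unbounded at a point whose distance from $p$ is $\min_i p_i$.

Later work has developed the theorem in several directions. Zheng and Ng [20] treated infinite-dimensional spaces. Benko [2, Theorem 3.4] added an inner calmness property. Camacho [4] expressed the best modulus at a point through calmness moduli, under local compactness. These results remain local.

Global Lipschitz estimates are known under further hypotheses. Gowda and Sznajder [7] and Robinson [13] assume lower semicontinuity on a convex set. Camacho, Cánovas, Gfrerer and Parra [5] assume that the domain is convex and that the components agree wherever their domains overlap. Such hypotheses exclude (3) on its full domain.

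We obtain uniform neighborhoods for *every* polyhedral multifunction by allowing the center to move, a step that (3) shows to be necessary. We also obtain the nearby point of $F(p)$ as the value of one globally defined piecewise affine map. Piecewise linear topology provides retractions of small neighborhoods onto a compact fiber [15]; the feature here is that one Lipschitzian map serves all fibers, bounded or not. I have not found either conclusion in the literature.

---

**2. Continuity results.** Fix a polyhedral $F$ with nonempty graph; the results are trivial for an empty graph. Let $\pi$ be the projection of $\mathbb R^n\times\mathbb R^m$ onto $\mathbb R^n$. Standard facts about polyhedral convex sets are taken from [14, §§18–19].

Choose a finite family $\mathcal H$ of affine functions on $\mathbb R^n\times\mathbb R^m$ such that each component is an intersection of half-spaces $\{h\ge0\}$ or $\{h\le0\}$ with $h\in\mathcal H$. Include the coordinate functions of $\mathbb R^m$ in $\mathcal H$.

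Write $z'\preceq z$ if, for each $h\in\mathcal H$, the number $h(z')$ is zero or has the same sign as $h(z)$. This relation is transitive. The set $\{z'\mid z'\preceq z\}$ is polyhedral and convex; we call it the *cell* of $z$. There are finitely many cells, and $\Gamma_F$ contains the cell of each of its points.

Next choose a finite family $\mathcal H_0$ of affine functions on $\mathbb R^n$, with gradients of norm one, such that for every cell $Z$ the set $\pi(Z)$ is an intersection of half-spaces $\{g\ge0\}$ or $\{g\le0\}$ with $g\in\mathcal H_0$. Define $\preceq$ on $\mathbb R^n$ in the same way, using $\mathcal H_0$. Then

$$x\in\pi(Z)\ \text{ and }\ x'\preceq x\quad\Longrightarrow\quad x'\in\pi(Z). \tag{4}$$

If $\Gamma_F$ is a cone, we first replace each component by the closed convex cone it generates. All members of $\mathcal H$ and $\mathcal H_0$ can then be chosen linear.

Our first lemma lifts a segment through a prescribed point. It is a form of the known affine dependence of the fibers of a polyhedron over a chamber; compare Billera and Sturmfels [3].

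**LEMMA 1:** *Suppose that $p\preceq x$ and $2x-p\preceq x$. Then for each $y\in\mathbb R^m$ there is $w\in\mathbb R^m$ such that $h(p,w)$ lies between $0$ and $2h(x,y)$ for every $h\in\mathcal H$.*

PROOF: Let $Z$ be the cell of $(x,y)$, and put $x':=2x-p$. The fiber $\{y'\mid(x,y')\in Z\}$ lies in an orthant, so it contains no line. Hence
$$y=\sum_j\theta_jy_j+e,$$
where the $\theta_j$ are convex weights, the $y_j$ are extreme points of the fiber, and $e$ belongs to its recession cone. The vector $(0,e)$ then belongs to the recession cone of $Z$.

Let $Z_j\subset Z$ be the cell of $(x,y_j)$. We claim that $\pi$ is injective on $Z_j$. Otherwise two points of $Z_j$ differ by a nonzero vector $(0,u)$, and each $h$ that vanishes at $(x,y_j)$ is constant in that direction. Then $(x,y_j\pm tu)\in Z_j$ for small $t>0$, contrary to the extremality of $y_j$.

By (4) there are points $(p,w_j)$ and $(x',w_j')$ in $Z_j$. Their midpoint lies in $Z_j$ over $x$, so it equals $(x,y_j)$. Put
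$$w:=\sum_j\theta_jw_j+e,\qquad w':=\sum_j\theta_jw_j'+e.$$
The points $(p,w)$ and $(x',w')$ lie in $Z$ and have midpoint $(x,y)$. Thus $h(p,w)$ and $h(x',w')$ are each zero or of the sign of $h(x,y)$, and their sum is $2h(x,y)$. This proves the lemma. ∎

The next lemma selects the centers. Its proof looks for a large gap between scales, a device familiar from the layered steps of Vavasis and Ye [16].

**LEMMA 2:** *There are $\kappa\ge1$, $\delta\in(0,+\infty]$, and, for each $x_0\in\mathbb R^n$, a set $\Pi(x_0)$ consisting of $x_0$ and at most $n$ other points, with the following property. For each $r\in(0,\delta)$ there are $p\in\Pi(x_0)$ and $R\le\kappa r$ such that*

1. *$x_0+rB\subset p+RB$;*
2. *each $g\in\mathcal H_0$ either vanishes at $p$ or has no zero in $p+2RB$.*

*For all sufficiently small $r$, depending on $x_0$, one has $p=x_0$. If the members of $\mathcal H_0$ are linear, one may take $\delta=+\infty$.*

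PROOF: Consider the finitely many subfamilies of $\mathcal H_0$. If a subfamily has a nonempty set $E$ of common zeros, linear algebra gives a constant $\alpha$ with
$$d[x,E]\le\alpha\max|g(x)|\qquad(x\in\mathbb R^n),$$
the maximum being over the subfamily. Choose one $\alpha\ge1$ that serves in all these cases.

If a subfamily has no common zero, the same maximum has a positive lower bound on $\mathbb R^n$, because the image of an affine map is closed. Let $\delta_0$ be the least of these bounds, or $+\infty$ if there is no such subfamily. In particular, $\delta_0=+\infty$ when the functions are linear.

Fix $x_0$. For $0\le s<\delta_0$ define
$$E(s):=\{x\mid g(x)=0\text{ for all }g\in\mathcal H_0\text{ with }|g(x_0)|\le s\}.$$
This is a nonempty affine set, and the projection $p(s)$ of $x_0$ onto it satisfies $\|p(s)-x_0\|\le\alpha s$. The sets $E(s)$ decrease as $s$ increases, so at most $n+1$ of them are distinct. Let $\Pi(x_0)$ be the set of all the points $p(s)$. For small $s$ we have $E(s)=E(0)$, and hence $p(s)=x_0$.

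Put
$$K:=3\alpha+2,\qquad \kappa:=(\alpha+1)K^n,\qquad \delta:=\delta_0/K^{n+1}.$$
If $0<r<\delta$, two consecutive members of the chain
$$E(r)\supset E(Kr)\supset\dots\supset E(K^{n+1}r)$$
have equal dimension. So $E(s)=E(Ks)$ for some $s\in[r,K^nr]$. Take $p:=p(s)$ and $R:=(\alpha+1)s$. Then $R\le\kappa r$, and the first assertion holds.

If $|g(x_0)|\le Ks$, then $g(p)=0$ because $p\in E(Ks)$. Otherwise $|g(p)|>(K-\alpha)s=2R$. Since $g$ has a gradient of norm one, the second assertion follows. ∎

We can now prove the main result.

**THEOREM 1:** *Let $F$ be a polyhedral multifunction from $\mathbb R^n$ to $\mathbb R^m$. There exist*

- *a piecewise affine map $\rho:\mathbb R^n\times\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ with $\rho(p,p,y)=y$ for all $p$ and $y$,*
- *constants $\kappa\ge1$ and $\delta\in(0,+\infty]$, with $\delta=+\infty$ if $\Gamma_F$ is a cone,*
- *for each $x_0\in\mathbb R^n$, a set $\Pi(x_0)$ consisting of $x_0$ and at most $n$ other points,*

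*with the following property. For every $x_0\in\mathbb R^n$ and every $r\in(0,\delta)$ there are $p\in\Pi(x_0)$ and $R\le\kappa r$ such that*
$$x_0+rB\subset p+RB$$
*and, for every $x\in p+RB$:*

*(a) if $y\in F(x)$, the segment joining $(x,y)$ to $(p,\rho(p,x,y))$ lies in $\Gamma_F$;*

*(b) $F(x)\subset F(p)+\lambda\|x-p\|B$ for every Robinson modulus $\lambda$ of $F$.*

*For all sufficiently small $r$, depending on $x_0$, one has $p=x_0$.*

PROOF: We first construct $\rho$. Given $(p,x,y)$ and $\sigma\ge0$, consider the following inequalities in $w\in\mathbb R^m$:

$$\min\{0,2h(x,y)\}-\sigma\ \le\ h(p,w)\ \le\ \max\{0,2h(x,y)\}+\sigma\qquad(h\in\mathcal H). \tag{5}$$

They have the form $Mw\le b+\sigma\mathbf 1$, where $M$ is a fixed matrix and $b$ is a piecewise affine function of $(p,x,y)$.

The pairs $(b,\sigma)$ with $\sigma\ge0$ for which this system is consistent form a polyhedral convex set. For each $b$ that set contains $(b,\sigma)$ for all large $\sigma$. There is therefore a least admissible $\sigma$, and it is a piecewise affine function of $b$. Using this $\sigma$, let $\rho(p,x,y)$ be the solution of (5) nearest to $y$.

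As in the usual treatment of projections onto moving polyhedra [19], the nearest point $w$ is characterized by the existence of $u$ with
$$y-w=M^Tu,\qquad u\ge0,\qquad Mw\le b+\sigma\mathbf 1,\qquad\langle u,\,b+\sigma\mathbf 1-Mw\rangle=0.$$
These conditions describe a finite union of polyhedral convex sets in the variables $(y,b,\sigma,w,u)$. Thus $\rho$ is polyhedral. It is single-valued and defined everywhere, so it is piecewise affine. If $x=p$, then $w=y$ solves (5) with $\sigma=0$, and so $\rho(p,p,y)=y$.

Take $\kappa,\delta,\Pi(x_0),p,R$ from Lemma 2, and let $x\in p+RB$. The points $p$, $x$ and $2x-p$ all belong to $p+2RB$. For each $g\in\mathcal H_0$, either $g$ has the same nonzero sign at all three, or $g(p)=0$ and $g(2x-p)=2g(x)$. Hence $p\preceq x$ and $2x-p\preceq x$.

By Lemma 1, the system (5) is consistent with $\sigma=0$. It follows that
$$(p,\rho(p,x,y))\preceq(x,y).$$
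If $y\in F(x)$, the cell of $(x,y)$ is a convex subset of $\Gamma_F$ containing both points. This proves (a).

For (b) we use a continuation argument along a segment, of the kind used in [7, 13]. Fix $y\in F(x)$ and a Robinson modulus $\lambda$. For $0\le t\le1$ put
$$x_t:=p+t(x-p),\qquad\varphi(t):=d[y,F(x_t)]+\lambda t\|x-p\|.$$
By (a), $\varphi$ is finite. It has two further properties.

First, if $t<1$, the local estimate (1) centered at $x_t$ gives $\varphi(t)\le\varphi(t')$ for all $t'>t$ close to $t$. Second, if $t>0$, then (a) applied at $x_t$ shows that each point of $F(x_t)$ is a limit of points of $F(x_s)$ as $s\uparrow t$. Therefore $\limsup_{s\uparrow t}\varphi(s)\le\varphi(t)$.

Let $t^*$ be the supremum of those $t\in[0,1]$ with $\varphi(t)\ge\varphi(0)$. The second property gives $\varphi(t^*)\ge\varphi(0)$, and the first then forces $t^*=1$. Thus
$$d[y,F(p)]=\varphi(0)\le\varphi(1)=\lambda\|x-p\|.$$
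Since $F(p)$ is closed, (b) follows. ∎

Robinson's theorem is already contained in part (a) for small $r$. Indeed, if $\Lambda$ is a Lipschitz constant of $\rho$, then
$$\rho(p,x,y)\in F(p),\qquad\|\rho(p,x,y)-y\|\le\Lambda\|x-p\|.$$
The constant $\Lambda$ may exceed the best Robinson modulus. Part (b) shows that the passage to uniform neighborhoods nevertheless costs nothing in the modulus.

Part (a) also gives information that an inclusion cannot. The segments form a strong deformation retraction of $\Gamma_F\cap((p+RB)\times\mathbb R^m)$ onto $\{p\}\times F(p)$. Each connected subset of $F(x)$ is carried into a single connected component of $F(p)$, and lengths of curves are multiplied by at most $\Lambda$.

To see that $n+1$ centers may be needed, return to (3). Suppose that the covering assertion and (b) hold with some $\kappa\ge1$, $\delta$ and $\lambda$. Take
$$x_0=(t,t^2,\dots,t^n),\qquad0<t<\min\{\delta,1/\kappa\},$$
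and let $p$ be a center for the radius $r=t^j$, where $1\le j\le n+1$. For $j\le i\le n$, the ball $x_0+rB$ contains $x_0-t^ie_i$, where $F$ contains the ray $\mathbb R_+e_i$. Then (b) forces $p_i=0$. For $i<j$ we have $|p_i-t^i|\le\kappa t^j<t^i$, so $p_i\ne0$. The $n+1$ radii therefore require distinct centers.

The threshold $\delta$ cannot be dropped in general. Let $F(0)=\mathbb R_+$ and $F(1)=\mathbb R_-$, with $F$ empty elsewhere on $\mathbb R$. Then (b) fails on every ball containing both $0$ and $1$, whatever the value of $\lambda$.

Nor does the covering assertion follow from the conclusion of Robinson's theorem alone. On $\mathbb R^2$, let $0\in F(x)$ when $x_2=0$ and $1\in F(x)$ when $x_2=x_1^2$, with no other values. This nonpolyhedral $F$ satisfies (1) near every point with $\lambda=0$. The ball about $(t,0)$ of radius $t^2$ meets both curves. A small ball that contains it and satisfies (b) must be centered at the origin, and so has radius at least $t$.

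Applied to $F^{-1}$, Theorem 1 gives an error bound with a fixed residual threshold. If $0<d[y,F(x)]<\delta$, then one of at most $m+1$ points $p$, determined by $y$ alone, satisfies
$$\|p-y\|\le\kappa\,d[y,F(x)],\qquad d[x,F^{-1}(p)]\le\lambda\kappa\,d[y,F(x)].$$
Here the constants are those of $F^{-1}$. For Section 3 we need the following consequence, which also covers large radii.

**COROLLARY:** *For each polyhedral $F$ from $\mathbb R^n$ to $\mathbb R^m$ there are constants $\mu>0$ and $\nu\ge1$ with the following property. For every $x_0\in\mathbb R^n$ and every $\varepsilon\in(0,1)$, the inclusion*

$$F(x_0+rB)\subset F(x_0+\varepsilon rB)+\mu rB \tag{6}$$

*holds for all $r>0$ outside a union of at most $2n+1$ intervals of the form $[t,\nu t/\varepsilon]$, $t>0$.*

PROOF: Let $\lambda$ be a Robinson modulus. For $r<\delta$, take $p$ from Theorem 1. If $\|p-x_0\|\le\varepsilon r$, then (b) gives (6) with $\mu=2\lambda$. Otherwise $p\ne x_0$ and
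$$\|p-x_0\|/\kappa\le r\le\|p-x_0\|/\varepsilon.$$
These exceptions occupy at most $n$ intervals.

For large radii, let $F^\infty$ be the polyhedral multifunction whose graph is the union of the recession cones of the components of $F$. Each component is the sum of a polytope and its recession cone. Hence there is $c>0$ such that each point of either graph is within $c$ of the other graph.

The graph of $F^\infty$ is a cone, so the first paragraph applies to it at every radius. Let $\lambda'$ and $\kappa'$ be its constants, and use $2r$ and $\varepsilon/4$ in place of $r$ and $\varepsilon$. Outside $n$ intervals whose endpoints have ratio $4\kappa'/\varepsilon$, we obtain
$$F^\infty(x_0+2rB)\subset F^\infty(x_0+\tfrac12\varepsilon rB)+4\lambda'rB.$$
If also $r\ge2c/\varepsilon$, then $c\le\varepsilon r/2$, and so
$$F(x_0+rB)\subset F^\infty(x_0+2rB)+cB\subset F(x_0+\varepsilon rB)+(2c+4\lambda'r)B.$$
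This gives (6) with $\mu=1+4\lambda'$.

The remaining radii, if any, lie in $[\delta,2c/\varepsilon]$. It suffices to take $\mu:=\max\{2\lambda,1+4\lambda'\}$ and $\nu:=\max\{\kappa,4\kappa',2c/\delta\}$. ∎

---

**3. Applications to fixed-point iterations.** We now consider iterations
$$z_{k+1}=J(z_k,a),\qquad v_k:=z_k-z_{k+1},$$
where $J:\mathbb R^q\times\mathbb R^s\to\mathbb R^q$ is piecewise affine and $a$ is a fixed data vector. We assume that $J$ is *averaged* in $z$: for some $\gamma>0$ and all $a,z,z'$,

$$\|J(z,a)-J(z',a)\|^2+\gamma\big\|(z-J(z,a))-(z'-J(z',a))\big\|^2\le\|z-z'\|^2. \tag{7}$$

In particular $\|v_k\|$ is nonincreasing. Let $S(a)$ be the set of fixed points of $J(\cdot,a)$.

When $S(a)\ne\emptyset$, condition (7) alone gives $\|v_k\|=O(k^{-1/2})$ uniformly. Gu and Yang [8] showed that this order is exact for the proximal point method over the class of all maximal monotone operators. Local estimates such as (1) give eventual linear convergence [11], but the time at which it begins depends on $a$. Lu and Yang [10] describe this delay for the primal–dual hybrid gradient method in linear programming, in terms of nearness to degeneracy.

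We shall obtain bounds that do not depend on $a$. The following lemma is essentially known: see Vladimirov, Elsner and Beyn [17]. Its proof uses an induction going back to Amemiya and Ando [1], and we include it for completeness.

**LEMMA 3:** *Let $\mathcal L$ be a finite set of $q\times q$ matrices, each satisfying*

$$\|Lu\|^2+\gamma\|u-Lu\|^2\le\|u\|^2\qquad(u\in\mathbb R^q). \tag{8}$$

*There is $C_0$ such that $\sum_k\|u_{k+1}-u_k\|\le C_0\|u_0\|$ whenever $u_{k+1}=M_ku_k$ with every $M_k\in\operatorname{conv}\mathcal L$.*

PROOF: It suffices to treat finite sequences. The sum is convex in each $M_k$ separately, so we may assume that $M_k\in\mathcal L$.

For a stretch of consecutive steps, call $\sum\|u_{k+1}-u_k\|$ its *length*, and call the decrease in $\|u_k\|^2$ its *drop*. We prove by induction on the size of $\mathcal L$ that the length is at most a constant times the square root of the drop. This suffices, since the drop is at most $\|u_0\|^2$. For empty $\mathcal L$ there are no steps.

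Let $V$ be the space of vectors fixed by every $L\in\mathcal L$. Since $\|L\|\le1$, the equation $Lu=u$ implies $L^Tu=u$. Hence each $L$ leaves $V^\perp$ invariant. Removing the $V$-component changes neither length nor drop, so we assume that all $u_k\in V^\perp$. Choose $\beta\ge1$ with
$$\|u\|\le\beta\max_{L\in\mathcal L}\|u-Lu\|\qquad(u\in V^\perp).$$

Starting from the left, cut the sequence into shortest possible *complete* blocks, each using every member of $\mathcal L$. One incomplete block may remain. Without its last step, any block uses only a proper subset of $\mathcal L$. By induction and (8), there is $C_1\ge1$ such that a block with length $\ell$ and drop $\Delta$ satisfies $\ell\le C_1\sqrt\Delta$. This finishes the proof if there is no complete block.

Suppose that a complete block starts at $u$. Each $L$ is applied in it to some $u_k$, and then $\|u_k-u\|\le\ell$ and $\|u_k-Lu_k\|\le\ell$. Thus $\|u-Lu\|\le3\ell$, and
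$$\|u\|\le3\beta C_1\sqrt\Delta. \tag{9}$$
So each complete block multiplies the norm by at most
$$\omega:=\big(1-(3\beta C_1)^{-2}\big)^{1/2}<1.$$
The total length is therefore at most $C_1\|u_0\|/(1-\omega)$. Applying (9) to the first block completes the induction. ∎

**THEOREM 2:** *Let $J$ be piecewise affine and satisfy (7). There are constants $N$, $j_0$ and $C$, depending only on $J$, such that for every $a$ and every $z_0$:*

*(i) for all but at most $N$ integers $l$, there are at most $j_0$ indices $k$ with $2^{l-1}<\|v_k\|\le2^l$;*

*(ii) if $S(a)\ne\emptyset$, then*

$$\sum_{k=0}^\infty\|z_{k+1}-z_k\|\le C\,d[z_0,S(a)],\qquad\|z_{k+1}-z_k\|\le\frac{C\,d[z_0,S(a)]}{k+1}. \tag{10}$$

PROOF: Define a polyhedral multifunction from $\mathbb R^{q+s}$ to $\mathbb R^q$ by
$$F(v,a):=\{z\mid z-J(z,a)=v\}.$$
Take $\mu$ and $\nu$ from the corollary, and let $\Lambda_J$ be a Lipschitz constant of $J$. Put
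$$\eta:=\min\{1/4,\ \gamma/(64\mu)\},\qquad\varepsilon:=\eta/(1+\Lambda_J).$$
Call $l$ *exceptional* if (6) fails for $x_0=(0,a)$ and $r=2^l$. The number of exceptional integers is at most
$$N:=(2q+2s+1)\big(1+\log_2(\nu/\varepsilon)\big).$$
The indices $k$ with $2^{l-1}<\|v_k\|\le2^l$ are consecutive; we call them the *band* $l$.

Suppose that $l$ is not exceptional. Put $r=2^l$, and let $k_1$ be the first index of the band. Since $z_{k_1}\in F(v_{k_1},a)$, inclusion (6) gives a point $z^*\in F(v^*,a^*)$ with
$$\|z_{k_1}-z^*\|\le\mu r,\qquad\|(v^*,a^*-a)\|\le\varepsilon r.$$
Its residual $e:=z^*-J(z^*,a)$ satisfies $\|e\|\le(1+\Lambda_J)\varepsilon r=\eta r$.

Put $D_k:=\|z_k-z^*\|$. For $k$ in the band we have $\|v_k-e\|\ge r/4$, so (7) gives
$$\|z_{k+1}-z^*+e\|^2\le D_k^2-\gamma r^2/16.$$
If $D_k\le\mu r$, it follows that
$$D_{k+1}\le D_k-\frac{\gamma r}{32\mu}+\eta r\le D_k-\frac{\gamma r}{64\mu}.$$
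By induction this holds throughout the band. The band therefore has at most $j_0:=64\mu^2/\gamma$ indices, which proves (i).

For (ii), put $D:=d[z_0,S(a)]$. All iterates lie within $D$ of a fixed point nearest to $z_0$, so any two are within $2D$ of each other. An occupied band thus has $2^l<4D$. By (i), the bands that are not exceptional contribute at most $8j_0D$ to the total length.

To treat the other bands we bound the variation of $v_k$. Finitely many polyhedral convex sets with nonempty interior cover $\mathbb R^{q+s}$, with $J$ affine on each. Let $\mathcal L$ consist of the corresponding derivatives with respect to $z$. By (7), these matrices satisfy (8). Subdividing the segment from $z_k$ to $z_{k+1}$ shows that
$$v_{k+1}=J(z_k,a)-J(z_{k+1},a)=M_kv_k,\qquad M_k\in\operatorname{conv}\mathcal L.$$
If a band begins at $k_1$ and $r=2^l$, Lemma 3 now gives
$$\sum_{k\ge k_1}\|v_{k+1}-v_k\|\le C_0r.$$

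Divide the band into runs, starting a new run when $v_k$ first differs by more than $r/4$ from the initial vector of the current run. There are at most $4C_0+1$ runs. If a run begins at $i$ and $u:=v_i/\|v_i\|$, then throughout that run
$$\langle u,v_k\rangle\ge r/4\ge\|v_k\|/4.$$
Hence, for each index $j$ in the run,
$$\sum_{k=i}^j\|v_k\|\le4\langle u,z_i-z_{j+1}\rangle\le8D.$$
Each exceptional band thus contributes at most $8(4C_0+1)D$.

This proves the first estimate in (10), with $C:=8j_0+8N(4C_0+1)$. The second follows because $\|v_k\|$ is nonincreasing. ∎

To illustrate the theorem, let $T$ be a maximal monotone polyhedral multifunction. An example is (2) with $A$ positive semidefinite, which includes monotone complementarity problems and the optimality conditions of convex quadratic programming. For a symmetric positive definite matrix $W$, the proximal point method is
$$z_{k+1}=(W+T)^{-1}(Wz_k+a).$$
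The right side is single-valued, defined everywhere and polyhedral, so it is piecewise affine. It satisfies (7) with $\gamma=1$ in the norm $\langle z,Wz\rangle^{1/2}$, and Theorem 2 applies after a linear change of variables. Since $a+Wv_k\in T(z_{k+1})$, we obtain

$$d[a,T(z_k)]\le\frac{C'\,d[z_0,T^{-1}(a)]}{k}\qquad(k\ge1) \tag{11}$$

whenever $T^{-1}(a)\ne\emptyset$. The constant $C'$ depends only on $T$ and $W$.

In particular, consider the linear program of minimizing $\langle c,y\rangle$ subject to $Gy\ge b$ and $y\ge0$. Its optimality conditions have the form (2), with $z=(y,u)$, with $C$ the nonnegative orthant, and with
$$A=\begin{bmatrix}0&-G^T\\G&0\end{bmatrix},\qquad a=\begin{bmatrix}-c\\b\end{bmatrix}.$$
For $\tau>0$ with $\tau\|G\|<1$, the primal–dual hybrid gradient method is
$$y_{k+1}=\big(y_k-\tau(c-G^Tu_k)\big)_+,\qquad u_{k+1}=\big(u_k+\tau(b-G(2y_{k+1}-y_k))\big)_+.$$
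As He and Yuan [9] observed, this is the proximal point method with
$$W=\begin{bmatrix}\tau^{-1}I&G^T\\G&\tau^{-1}I\end{bmatrix}.$$
Thus (10) and (11) hold for every $(b,c)$ for which the program has an optimal solution, with constants depending only on $G$ and $\tau$.

Cole, Hertrich, Tao and Végh [6] obtain a faster rate for linear programming, governed by the constraint matrix, by restarting a first-order method and fixing variables. The bounds here concern the last iterate of the unmodified method, and they extend to all maximal monotone polyhedral problems. Our constants may be very large, and we make no polynomial claim about them.

Finally, the order $1/k$ in (10) cannot be improved uniformly in $a$. Take $T=\partial\psi_{\mathbb R_+}$, $W=1$, $z_0=1$ and $a=-1/(k+1)$. Then $S(a)=\{0\}$, the iteration is $z_{j+1}=(z_j+a)_+$, and $|z_{k+1}-z_k|=1/(k+1)$.
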